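# Dimension-free changeover bounds for discrete-time production planning MIP formulations for continuous processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Production planning; Scheduling; Mixed-integer programming; Changeovers; Rounding

## Abstract

We bound the number of changeovers needed to turn a solution of the LP-relaxation of a discrete-time state-task network formulation into an on/off schedule. Recipes are arbitrary and units may be fully loaded. Changeovers have a cost but take no time. Given a margin for each tank, we construct a randomized online schedule whose inventories never differ from the plan by more than these margins. Its expected number of changeovers exceeds the count in the relaxation by at most a constant times the material moved, measured in margins. The constant is independent of the horizon, the grid and the size of the plant, and the bound is sharp in the worst case. A binary solution of the mixed-integer programming (MIP) formulation satisfies the corresponding cost bound if the plan keeps a larger margin from the storage limits. The enlargement vanishes with the period length, and no divisibility of the data is needed. We then consider cyclic operation with constant external flows, free initial stock, metric changeover costs and no holding costs. A linear program over plant configurations gives the optimal cost exactly for one tank, and within a factor $\pi\sqrt d$ for $d$ tanks.

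## 1. Introduction

Discrete-time state-task network formulations (Kondili, Pantelides, & Sargent, 1993) are a standard model of multi-product plants. For continuous processes, Maravelias and Papalamprou (2009) studied why they are tight. They wrote the LP-relaxation as the intersection of two sets. The first is the convex hull of its integer points. For integral data the second has a $\kappa$-regular matrix, and it is integral when the period length is suitably chosen. These results concern the two sets separately. Moreover, a suitable period can be very short, and a binary solution may then change task in almost every period. Start-up variables do not expose this cost in the relaxation, since a constant fractional plan has no start-ups. A planner therefore needs to know how many changeovers an LP plan hides.

The known rounding theorems bound the inventory error by the amount processed in one period, multiplied by a factor that grows with the instance. Choosing the period so that this error fits in the tanks, and allowing one changeover per unit and period, passes the same factor on to the changeovers. For rounding on a fixed grid, the factor cannot be made constant (Section 2.3).

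In this paper we show that the number of changeovers needs no such factor. We treat the complete formulation with arbitrary recipes, assuming that changeovers take no time. The central result, Theorem 2, follows any plan within prescribed inventory margins. The expected number of additional changeovers is at most an absolute constant times the material moved, measured in margins. Theorem 3 transfers this bound to the MIP for plans that keep a margin from the storage limits. The method also gives two-sided estimates for cyclic operation without holding costs: Theorem 4 for metric changeover costs, and Corollary 2, through a compact LP, for a common changeover cost and rates that cannot nearly cancel.

Section 2 collects earlier results, and Section 3 states the problem and its formulation. We prove the changeover bounds in Section 4 and apply them to cyclic operation in Section 5. The examples of Section 6 show how far the bounds and assumptions are necessary.

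## 2. Background

### 2.1. Preliminaries

Index sets are written in bold. For real $r$, let $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$. The set of chemicals is $\mathbf K$, and $d=|\mathbf K|$. For a positive vector $\delta\in\mathbb R^d$, we write
$$\|v\|_{p,\delta}=\|(v_k/\delta_k)_{k\in\mathbf K}\|_p .$$
We use the constants $C_1=C_\infty=1$ and $C_2=\pi$. Results in this section are quoted without proof.

### 2.2. Total unimodularity

A family of sets is *laminar* if any two members are disjoint or nested. The incidence matrix of the union of two laminar families is totally unimodular (Schrijver, 2003, Section 41.4). The theorem of Hoffman and Kruskal (1956) then gives the following.

**Proposition 1.** *If $A$ is such a matrix and $b,b'$ are integral, then all vertices of $\{x: b'\le Ax\le b,\ 0\le x\le 1\}$ are integral.*

### 2.3. Rounding on a fixed grid

Tijdeman (1980) showed that the cumulative running time of every task on a unit can be kept within one period of its planned value. Sum-up rounding gives online bounds of the same kind (Sager, Bock, & Diehl, 2012; Kirches, Lenders, & Manns, 2020). Switching limits and switching costs were added by Sager and Zeile (2021) and by Bestehorn, Hansknecht, Kirches, and Manns (2021). Such estimates control each task separately, so the resulting inventory bound grows with the number of tasks attached to a tank. Vector balancing reduces this dependence.

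**Theorem 1** (Banaszczyk, 2012). *There is an absolute constant $C_B$ with the following property. Any $u_1,\dots,u_L\in\mathbb R^d$ of Euclidean norm at most one can be given signs so that every signed prefix sum has maximum norm at most $C_B\sqrt{\log(2dL)}$.*

For the final sum alone a constant bound holds (Guo, Fang, & Lu, 2026). For prefixes it does not: Kintali (2026) constructed $L\times L$ examples that require $\Omega(\sqrt{\log\log L})$.

### 2.4. Processes with a prescribed density

The closest earlier result is due to Smirnov and Vershynin (2026). They keep a *symmetric* random walk in a box by discarding a dimension-free fraction of its steps. From them we take the idea of prescribing the law of the error, as well as the squared-cosine density and its Fisher information estimate. Their Metropolis argument uses the symmetry of the steps. A production plan has no such symmetry, its units run simultaneously, and none of its work can be discarded.

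We use a non-reversible piecewise deterministic process instead (Davis, 1984). Its switching rule is adapted from event-chain Monte Carlo (Bernard, Krauth, & Wilson, 2009; Harland, Michel, Kampmann, & Kierfeld, 2017), the Zig-Zag process (Bierkens, Fearnhead, & Roberts, 2019) and the coordinate sampler (Wu & Robert, 2020). The balance principle in Lemma 2 is standard in that literature. We prove it here because our switching rates are unbounded. The new element is its use to round plans, together with the bounds that follow.

For one unit with two tasks, the measure-splitting theorems of Hobby and Rice (1965) and Stromquist and Woodall (1985) also bound the number of switches, but non-constructively.

## 3. Problem statement and formulation

The horizon $[0,\eta]$ is divided into $N$ periods of length $\Delta t$. The task set $\mathbf I$ is partitioned into sets $\mathbf I_j$, one for each unit $j\in\mathbf J$. While it runs, task $i$ changes the inventories at the rate $a_i=(a_{ik})\in\mathbb R^d$.

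A task that converts one chemical into another at rate $\rho_i$ has two nonzero entries, $-\rho_i$ and $\rho_i$, but we allow any real vector. Idling is a task with $a_i=0$. Chemicals whose inventory is unconstrained and carries no cost are omitted.

Chemical $k$ has initial inventory $S_{k0}$, storage capacity $\zeta_k$, holding cost $\theta_k$ and net delivery $\gamma_{kn}$ at time point $n$. Task $i$ costs $\xi_i$ per unit time. A *changeover* is any change of task on a unit, including a change to or from idling. On unit $j$ it costs $\chi_j\ge0$ and takes no time.

The binary variable $W_{in}$ equals one if task $i$ runs in period $n$. The variable $S_{kn}$ is the inventory of chemical $k$, and $Y_{in}$ records the start of a run. The formulation is

$$\sum_{i\in\mathbf I_j}W_{in}=1,\qquad W_{in}\in\{0,1\}, \tag{1}$$

$$S_{kn}=S_{k,n-1}+\Delta t\sum_i a_{ik}W_{in}+\gamma_{kn},\qquad 0\le S_{kn}\le\zeta_k, \tag{2}$$

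$$Y_{in}\ge W_{in}-W_{i,n-1},\qquad Y_{in}\ge0\qquad(n\ge2), \tag{3}$$

$$\min\ z=\Delta t\sum_n\Big(\sum_i\xi_iW_{in}+\sum_k\theta_kS_{kn}\Big)+\sum_j\chi_j\sum_{i\in\mathbf I_j}\sum_{n\ge2}Y_{in}. \tag{4}$$

**Definition 1.** A *plan* is a feasible solution $(\bar W,\bar S,\bar Y)$ of the LP-relaxation of (1)–(4). We write $w_i(t)=\bar W_{in}$ for $t$ in period $n$.

**Definition 2.** A *schedule* assigns one task to each unit at each time in $[0,\eta]$, with finitely many changeovers. Let $O_i(t)$ indicate that task $i$ runs at time $t$. The *deviation* of the schedule from a plan is
$$D(t)=\int_0^t\sum_i a_i\big(O_i(s)-w_i(s)\big)\,ds .$$

**Definition 3.** Let $\bar a_{jn}=\sum_{i\in\mathbf I_j}\bar W_{in}a_i$. For a vector of margins $\delta>0$ and $p\in\{1,2\}$, the *turnover* of unit $j$ is
$$\Gamma_j^p=C_p\,\Delta t\sum_n\sum_{i\in\mathbf I_j}\bar W_{in}\,\|a_i-\bar a_{jn}\|_{p,\delta}. \tag{5}$$

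A period in which the plan is binary on unit $j$ contributes nothing to (5). By the triangle inequality,
$$\Gamma_j^p\le 2C_p\,\Delta t\sum_n\sum_{i\in\mathbf I_j}\bar W_{in}\|a_i\|_{p,\delta}. \tag{6}$$
The right-hand side is $2C_p$ times the material that the unit moves, measured in margins.

## 4. Changeover bounds

We first choose a probability density for the inventory error. We then construct a schedule under which this density never changes, and finally move the schedule onto the grid.

### 4.1. Densities

Let $\mathbf B=\{x:|x_k|\le\delta_k/2\text{ for all }k\}$.

**Lemma 1.** *For $p\in\{1,2\}$ and $\varepsilon>0$ there is an even, continuously differentiable probability density $f$ on $\mathbb R^d$ with the following properties. The set $\Omega=\{f>0\}$ is an open box whose closure lies in the interior of $\mathbf B$, and*
$$\int|v\cdot\nabla f|\,dx\le2C_p(1+\varepsilon)\|v\|_{p,\delta}\qquad\text{for all }v\in\mathbb R^d. \tag{7}$$

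**Proof.** By scaling, assume $\delta_k=1$. We take $f(x)=\prod_k g(x_k)$.

For $p=1$, let $g$ be an even, unimodal $C^1$ density with compact support in $(-\frac12,\frac12)$ and maximum at most $1+\varepsilon$. Then $\int|\partial_kf|=\int|g'|\le2(1+\varepsilon)$, which gives (7).

For $p=2$, let $\ell=1/(1+\varepsilon)$. Put $g(x)=(2/\ell)\cos^2(\pi x/\ell)$ for $|x|\le\ell/2$, and $g(x)=0$ elsewhere. Under $f$, the variables $g'(x_k)/g(x_k)$ are independent, with mean zero and second moment $\int (g')^2/g=4\pi^2/\ell^2$. The left-hand side of (7) is the mean of $|\sum_kv_kg'(x_k)/g(x_k)|$. By Cauchy–Schwarz it is at most $(2\pi/\ell)\|v\|_2$. ∎

Since $f$ is nonnegative and $C^1$, its gradient vanishes outside $\Omega$.

### 4.2. The switching process

Let $\mathbf M$ be a finite set of *modes*, with velocities $v_m\in\mathbb R^d$ and probabilities $\mu_m>0$. Let $f$ be as in Lemma 1. For $m\ne m'$, let $q_{mm'}\ge0$ be continuous functions that vanish outside $\Omega$ and satisfy
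$$\sum_{m'}q_{m'm}(x)-\sum_{m'}q_{mm'}(x)=\mu_m\,v_m\cdot\nabla f(x)\qquad\text{for all }m,x. \tag{8}$$

The *switching process* $(X(t),m(t))$ starts with law $f\otimes\mu$. In mode $m$, the point $X$ moves with velocity $v_m$, and the mode changes to $m'$ at rate $q_{mm'}(X)/(\mu_mf(X))$.

**Lemma 2.** *Almost surely, the process switches finitely often in every bounded interval and $X(t)\in\Omega$ for all $t$. Its law at every time is $f\otimes\mu$. The expected number of switches from $m$ to $m'$ in $[0,T]$ is $T\int q_{mm'}\,dx$.*

**Proof.** On $\Omega$ put
$$\varphi_m=\mu_mf,\qquad \lambda_m=\sum_{m'}q_{mm'}/\varphi_m,\qquad r_m=\sum_{m'}q_{m'm}.$$
Then (8) becomes
$$v_m\cdot\nabla\varphi_m+\lambda_m\varphi_m=r_m\ge0. \tag{9}$$
Hence the probability of travelling from $x$ for a time $s$ without switching satisfies
$$\exp\Big(-\int_0^s\lambda_m(x+uv_m)\,du\Big)\le\frac{\varphi_m(x+sv_m)}{\varphi_m(x)} .$$
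The right-hand side tends to zero as the line approaches the boundary of $\Omega$. Thus no single flight reaches the boundary, and the process is well defined until the first accumulation point of its switches, if there is one.

For $x\in\Omega$, define
$$E_m(x,s)=\exp\Big(-\int_0^s\lambda_m(x-uv_m)\,du\Big)$$
if $x-sv_m\in\Omega$, and $E_m(x,s)=0$ otherwise. Products containing a zero factor $E_m$ are read as zero.

Let $P^l_m(t,\cdot)$ be the density of $X(t)$ on the event that exactly $l$ switches have occurred and the mode is $m$. Conditioning on the last switch shows inductively that these densities exist and satisfy
$$P^0_m(t,x)=E_m(x,t)\,\varphi_m(x-tv_m),$$
$$P^{l+1}_m(t,x)=\int_0^tE_m(x,s)\sum_{m'}P^l_{m'}(t-s,x-sv_m)\,\frac{q_{m'm}}{\varphi_{m'}}(x-sv_m)\,ds. \tag{10}$$

By (9), the derivative of $E_m(x,s)\varphi_m(x-sv_m)$ with respect to $s$ is $-E_m(x,s)r_m(x-sv_m)$. Integration gives
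$$\varphi_m(x)=E_m(x,t)\,\varphi_m(x-tv_m)+\int_0^tE_m(x,s)\,r_m(x-sv_m)\,ds. \tag{11}$$
This also holds if the backward line leaves $\Omega$ before time $t$, because $E_m\le1$ and $\varphi_m$ tends to zero at the boundary.

Comparing (10) with (11), induction on $L$ gives $\sum_{l\le L}P^l_m(t,x)\le\varphi_m(x)$ for every $L$. The expected number of switches in $[0,T]$, before any accumulation point, is therefore
$$\int_0^T\sum_{l,m}\int P^l_m\lambda_m\,dx\,dt\le T\sum_{m,m'}\int q_{mm'}\,dx<\infty .$$
So the switches almost surely do not accumulate.

It follows that $\sum_{l,m}\int P^l_m(t,x)\,dx=1=\sum_m\int\varphi_m\,dx$. This forces $\sum_lP^l_m(t,\cdot)=\varphi_m$ almost everywhere. Integrating the rate $q_{mm'}/\varphi_m$ against this density proves the last assertion. ∎

### 4.3. Following a plan

**Theorem 2.** *For every plan, all margins $\delta>0$, $p\in\{1,2\}$ and $\varepsilon>0$, there is a random schedule with the following properties.*

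1. *Task $i$ runs at time $t$ with probability $w_i(t)$.*
2. *Almost surely, $|D_k(t)-D_k(t')|\le\delta_k$ for all $k,t,t'$. In particular, $|D_k(t)|\le\delta_k$.*
3. *For each unit $j$, the expected number of changeovers is at most*
$$\sum_{n\ge2}\sum_{i\in\mathbf I_j}\bar Y_{in}+(1+\varepsilon)\,\Gamma_j^p .$$

*The schedule is online: up to time $t$ it uses the plan only up to time $t$.*

**Proof.** Take $f$ from Lemma 1. Consider one period $n$, and write $w_i=\bar W_{in}$ and $u_i=a_i-\bar a_{jn}$ for $i\in\mathbf I_j$.

A mode $m=(m_j)_{j\in\mathbf J}$ selects, on each unit, a task with $w_{m_j}>0$. Set
$$\mu_m=\prod_jw_{m_j},\qquad v_m=\sum_ju_{m_j}.$$
Thus $v_m$ is the derivative of $D$ in mode $m$.

Define $b_i(x)=w_i\,u_i\cdot\nabla f(x)$. Since $\sum_{i\in\mathbf I_j}w_iu_i=0$, we have
$$h_j:=\sum_{i\in\mathbf I_j}b_i^+=\sum_{i\in\mathbf I_j}b_i^-=\frac12\sum_{i\in\mathbf I_j}|b_i| .$$
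If $m'$ is obtained from $m$ by replacing task $i$ with task $i'$ on unit $j$, put
$$q_{mm'}=\frac{\mu_m}{w_i}\cdot\frac{b_i^-\,b_{i'}^+}{h_j}, \tag{12}$$
with value zero where $h_j=0$. All other $q_{mm'}$ are zero. These functions are continuous because $b_i^-b_{i'}^+/h_j\le h_j$.

Fix $m$ and $j$, and let $i=m_j$. The factor $\mu_m/w_i$ depends only on the tasks of the other units. Hence switches of unit $j$ contribute $(\mu_m/w_i)b_i^+$ to the first sum in (8), and $(\mu_m/w_i)b_i^-$ to the second. Their difference is $\mu_mu_i\cdot\nabla f$. Summing over $j$ proves (8).

By Lemma 2, the law $f\otimes\mu$ is preserved throughout the period. The expected number of changeovers of unit $j$ per unit time is $\int h_j\,dx$, and (7) gives
$$\int h_j\,dx=\frac12\sum_{i\in\mathbf I_j}w_i\int|u_i\cdot\nabla f|\,dx\le(1+\varepsilon)\,C_p\sum_{i\in\mathbf I_j}w_i\|u_i\|_{p,\delta}. \tag{13}$$

At the end of the period the weights change from $w$ to $w'$. We leave $X$ unchanged and update the units independently, using fresh randomness. A unit running task $i$ keeps it with probability $\min\{1,w'_i/w_i\}$. Otherwise it moves to a task $i'$ chosen with probability proportional to $(w'_{i'}-w_{i'})^+$.

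The joint law is then $f\otimes\mu'$, where $\mu'$ is the product law of the new weights. So the construction can continue in the next period. Unit $j$ changes task at this time point with probability $\sum_{i\in\mathbf I_j}(w'_i-w_i)^+$, which by (3) is at most $\sum_{i\in\mathbf I_j}\bar Y_{i,n+1}$.

Property 1 follows from the law of the mode. Property 2 holds because $D(t)=X(t)-X(0)$ and $X(t)\in\mathbf B$. Summing (13) and the changes at the time points gives property 3. ∎

The rule (12) does not require the modes to be listed. A unit leaves task $i$ at rate $(u_i\cdot\nabla\log f(X))^-$, that is, only while the task pushes the error toward less likely values. It then chooses among the tasks that push the other way. Since $f$ is a product, a unit needs to observe only the tanks that its own tasks use.

### 4.4. Length of the planning period

Let $\alpha=\max_i\|a_i\|_{2,\delta}$. We use either of the two error vectors
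$$e_k=\Delta t\sum_i|a_{ik}|\qquad\text{or}\qquad e_k=2C_B\,\alpha\,\delta_k\,\Delta t\sqrt{\log(2d|\mathbf I|N)}. \tag{14}$$

The next lemma is a standard rounding argument. Its second part follows the halving method of Lovász, Spencer, and Vesztergombi (1986); see also Bansal, Rohwedder, and Svensson (2022).

**Lemma 3.** *Let $\hat W\ge0$ satisfy the equations in (1). For either choice in (14), there is a random binary $W$ satisfying (1) such that $\mathbb E W=\hat W$ and, almost surely,*
$$\Big|\Delta t\sum_{n'\le n}\sum_ia_{ik}(W_{in'}-\hat W_{in'})\Big|\le e_k\qquad\text{for all }k,n. \tag{15}$$

**Proof.** For the first choice, consider the polytope defined by the equations in (1), the bounds $0\le W\le1$, and
$$\Big\lfloor\sum_{n'\le n}\hat W_{in'}\Big\rfloor\le\sum_{n'\le n}W_{in'}\le\Big\lceil\sum_{n'\le n}\hat W_{in'}\Big\rceil .$$
The assignment rows form one laminar family and the prefix rows form another. By Proposition 1, $\hat W$ is a convex combination of binary points of this polytope. Each of them satisfies (15).

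For the second choice, suppose first that all entries are multiples of $2^{-l}$, with $l\ge1$. For each unit and period, the number of odd multiples is even, so we can pair them. Assign the vector $a_i-a_{i'}$ to a pair $(i,i')$, and order the pairs by period. There are at most $|\mathbf I|N$ vectors, each with $\|\cdot\|_{2,\delta}$-norm at most $2\alpha$.

Choose signs by Theorem 1, and multiply all of them by one uniform random sign. According to its sign, transfer $2^{-l}$ from one entry of each pair to the other. This preserves nonnegativity, the equations in (1) and the mean. All entries become multiples of $2^{1-l}$, and the error in (15) changes by at most $2^{-l}e_k$. Repeating the step until the entries are binary gives total error at most $e_k$.

For general $\hat W$, approximate it by dyadic solutions of the equations in (1). There are finitely many binary assignments, so the resulting laws have a convergent subsequence. Its limit has the required properties. ∎

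**Theorem 3.** *Let $\delta>0$ and $p\in\{1,2\}$, and let $e$ be either vector in (14). Suppose that a plan of cost $\bar z$ satisfies*
$$\delta_k+e_k\le\bar S_{kn}\le\zeta_k-\delta_k-e_k\qquad\text{for all }k\text{ and }n\ge1. \tag{16}$$
*Then the MIP (1)–(4) has a feasible solution with $|S_{kn}-\bar S_{kn}|\le\delta_k+e_k$ and*
$$z\le\bar z+\sum_j\chi_j\Gamma_j^p. \tag{17}$$

**Proof.** Draw a schedule from Theorem 2, and let $\hat W_{in}$ be the fraction of period $n$ during which task $i$ runs. Conditionally on the schedule, draw $W$ from Lemma 3. Define $S$ by the equation in (2), and put $Y_{in}=(W_{in}-W_{i,n-1})^+$.

Property 2 of Theorem 2 and (15) give $|S_{kn}-\bar S_{kn}|\le\delta_k+e_k$. By (16), the solution is feasible.

The conditional mean of $W$ is $\hat W$, so almost surely $W_{in}=1$ only if task $i$ ran during part of period $n$. On each unit, the tasks selected by $W$ therefore form a subsequence of those visited by the schedule. Passing to a subsequence cannot increase the number of changeovers.

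Finally, $\mathbb EW=\bar W$, and hence $\mathbb ES=\bar S$. The expected cost is thus at most $\bar z+(1+\varepsilon)\sum_j\chi_j\Gamma_j^p$, and some outcome costs no more than this. There are finitely many binary $W$, so letting $\varepsilon\to0$ proves (17). ∎

Suppose that each period is subdivided and $\bar W$ is copied to the subperiods. Then $e$ tends to zero, while $\Gamma_j^p$ and the changeovers counted by the relaxation stay the same. Refining the grid therefore does not increase the changeover bound.

The period length enters only through $e$. The logarithm in (14) cannot be replaced by a constant in Lemma 3. To see this, let one unit divide period $n$ equally between tasks with rates $\pm u_n$, where the $u_n$ are Kintali's vectors.

Combining (6) and (17) gives an upper bound that can be computed by linear programming.

**Corollary 1.** *In the LP-relaxation, replace the storage bounds by (16), and replace $\xi_i$ by $\xi_i+2C_p\chi_j\|a_i\|_{p,\delta}$ for $i\in\mathbf I_j$. If this LP is feasible, then so is the MIP, and the LP optimum is an upper bound on the MIP optimum.*

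For example, suppose that each task converts one chemical into another, and that all margins have a common value. The additional changeovers charged in (17) are then at most four times the total amount processed, divided by this margin. This holds for every network.

## 5. Cyclic operation

### 5.1. Cyclic schedules

We now assume constant external flows $\gamma\in\mathbb R^d$, positive storage capacities and nonnegative costs. A *configuration* $m\in\mathbf M=\prod_j\mathbf I_j$ has net rate $v_m=\gamma+\sum_ja_{m_j}$ and processing cost $\xi_m=\sum_j\xi_{m_j}$. Switching from $m$ to $m'$ costs $c(m,m')$.

**Definition 4.** A *cyclic schedule* is a periodic sequence of configurations, with finitely many switches per cycle, together with a freely chosen initial stock. Its inventories must be periodic and remain in $\prod_k[0,\zeta_k]$. Let $z^{\rm cyc}$ be the infimum of the cost per unit time over all cyclic schedules.

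**Lemma 4.** *Consider a switching process whose modes are configurations with velocities $v_m$, with $\sum_m\mu_mv_m=0$ and $\delta\le\zeta$. Let $z$ be its expected cost per unit time when the inventories are $X+\delta/2$. Then $z^{\rm cyc}\le z$.*

**Proof.** For each $T$, choose a realization on $[0,T]$ of cost at most $Tz$. We close it into a cycle.

The vector $X(0)-X(T)$ is bounded and lies in the span of the velocities used by the process. Since these satisfy $\sum_m\mu_mv_m=0$ with all $\mu_m>0$, we can write
$$X(0)-X(T)=\sum_mt_mv_m,\qquad t_m\ge0,\qquad\sum_mt_m\le A,$$
where $A$ does not depend on $T$ or on the realization.

The segment from $X(T)$ to $X(0)$ lies in $\Omega$, which has positive distance from the boundary of $\mathbf B$. Run the modes in turn for times $t_m/L$, and repeat this $L$ times. For a sufficiently large $L$, independent of $T$, the path stays in $\mathbf B$ and ends at $X(0)$.

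The closing therefore costs at most a constant $A'$. The cycle has length at least $T$, so $z^{\rm cyc}\le z+A'/T$. Let $T\to\infty$. ∎

### 5.2. A transport formulation

For finite $\zeta$ and $p\in\{1,2,\infty\}$, define $z_p$ to be the infimum of
$$\sum_m\xi_m\mu_m+2C_p\sum_{\{m,m'\}}c(m,m')\,\|G_{mm'}\|_{p,\zeta} \tag{18}$$
over probability vectors $\mu$ on $\mathbf M$ and vectors $G_{mm'}=-G_{m'm}\in\mathbb R^d$ satisfying
$$\sum_{m'}G_{mm'}=\mu_mv_m\qquad\text{for all }m. \tag{19}$$

For $p=1$ and $p=\infty$ this is a linear program, of polynomial size when the number of units is fixed. The case $p=\infty$ is a first-moment relaxation, similar to those used for graphs of convex sets (Marcucci, Umenberger, Parrilo, & Tedrake, 2024). The switching process supplies a bound in the other direction.

**Theorem 4.** *Suppose that the capacities are finite, there are no holding costs, and $c$ is symmetric and satisfies the triangle inequality. Then*
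$$z_\infty\le z^{\rm cyc}\le\min\{z_1,z_2\}\le\min\{d,\pi\sqrt d\}\,z_\infty .$$
*In particular, $z^{\rm cyc}=z_\infty$ when there is one tank.*

**Proof.** Take a cyclic schedule of period $T$. Let $x(t)$ be its inventory minus $\zeta/2$, and let $\mu_m$ be the fraction of time spent in $m$. For each switch from $m$ to $m'$ at time $t$, add $x(t)/T$ to $G_{mm'}$ and subtract it from $G_{m'm}$.

The sum $\sum_{m'}G_{mm'}$ is the total change of $x$ during the runs of $m$, divided by $T$. Hence (19) holds. Since $\|x(t)\|_{\infty,\zeta}\le\frac12$, the number of switches between $m$ and $m'$ per unit time is at least $2\|G_{mm'}\|_{\infty,\zeta}$. This proves the first inequality.

For the second, let $(\mu,G)$ satisfy (19). Take $p\in\{1,2\}$ and $f$ from Lemma 1 with $\delta=\zeta$. Put
$$q_{mm'}=(G_{mm'}\cdot\nabla f)^- .$$
Antisymmetry and (19) give (8). By (7),
$$\sum_{m\ne m'}c(m,m')\int q_{mm'}\,dx\le2C_p(1+\varepsilon)\sum_{\{m,m'\}}c(m,m')\|G_{mm'}\|_{p,\zeta}. \tag{20}$$

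We next remove the configurations with $\mu_m=0$, one at a time. At such an $m$, the two sums in (8) have a common value $r(x)$. For distinct $m',m''\ne m$, add $q_{m'm}q_{mm''}/r$ to $q_{m'm''}$, interpreting this term as zero where $r=0$. Then delete $m$. This preserves continuity and (8). By the triangle inequality, it does not increase the left-hand side of (20).

Summing (19) over $m$ gives $\sum_m\mu_mv_m=0$. Lemmas 2 and 4 now apply. Letting $\varepsilon\to0$ gives $z^{\rm cyc}\le z_p$.

The last inequality follows from $\|v\|_1\le d\|v\|_\infty$, $\|v\|_2\le\sqrt d\|v\|_\infty$ and $\xi\ge0$. ∎

### 5.3. Compact estimates

A *steady plan* is a vector $w\ge0$ with $\sum_{i\in\mathbf I_j}w_i=1$ for each $j$ and $\gamma+\sum_iw_ia_i=0$. For such a plan, the velocities in the proof of Theorem 2 are exactly the net rates $v_m$, and their mean is zero. Thus Lemma 4 applies to that process.

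**Definition 5.** For $0<\nu\le1$, a plant is *$\nu$-mismatched* if
$$|v_{mk}|\ge\nu\sum_j|a_{m_jk}|\qquad\text{for all }m\text{ and }k .$$

This condition says that the flows through a tank cannot nearly cancel. A tank with no external flow, one producer of rate $\rho$ and one consumer of rate $\rho'\ne\rho$ satisfies it with $\nu=|\rho-\rho'|/(\rho+\rho')$. A product tank satisfies it if its demand rate is at most $1-\nu$ times the rate of each producer.

**Corollary 2.** *Consider a $\nu$-mismatched plant with finite capacities and no holding costs. Suppose that every changeover of a unit costs $\chi$, and that each $a_i$ has at most $s\ge1$ nonzero entries. Let*
$$z^{\rm LP}=\min\Big\{\sum_i\big(\xi_i+2\chi\|a_i\|_{1,\zeta}\big)w_i:\ w\text{ is a steady plan}\Big\}.$$
*Then, for any number of units and tanks,*
$$\frac{\nu}{4s}\,z^{\rm LP}\le z^{\rm cyc}\le z^{\rm LP}.$$

**Proof.** Apply (13) with $p=1$ and $\delta=\zeta$, the triangle inequality as in (6), and Lemma 4. Letting $\varepsilon\to0$ gives the upper bound.

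For the lower bound, take a cycle of length $T$ with $R$ changeovers. Its time fractions form a steady plan $w$. Let $R_k$ count the changeovers in which at least one of the two tasks has $a_{ik}\ne0$. Then $\sum_kR_k\le2sR$.

The slope of inventory $k$ changes only at these changeovers. Its total variation over a cycle is therefore at most $R_k\zeta_k$. This includes the case $R_k=0$, in which periodicity makes the inventory constant. By Definition 5, the same total variation is at least $\nu T\sum_iw_i|a_{ik}|$. Hence
$$\frac RT\ge\frac{\nu}{2s}\sum_iw_i\|a_i\|_{1,\zeta}.$$
Adding the nonnegative processing costs proves the claim. ∎

With holding costs, we can optimize the margins themselves.

**Corollary 3.** *Suppose that storage is unlimited, $\theta_k>0$ for all $k$, and a changeover of unit $j$ costs $\chi_j$. For a steady plan $w$, let*
$$\bar a_j=\sum_{i\in\mathbf I_j}w_ia_i,\qquad Q_k=\sum_j\chi_j\sum_{i\in\mathbf I_j}w_i|a_{ik}-\bar a_{jk}| .$$
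*Then*
$$z^{\rm cyc}\le\sum_i\xi_iw_i+\sum_k\sqrt{2\theta_kQ_k}. \tag{21}$$

**Proof.** Use the process of Theorem 2 with $p=1$. Since $f$ is even, the mean inventory of chemical $k$ is $\delta_k/2$. By (13) and Lemma 4, for every $\delta>0$,
$$z^{\rm cyc}\le\sum_i\xi_iw_i+\sum_k\Big(\frac{\theta_k\delta_k}2+\frac{Q_k}{\delta_k}\Big).$$
Taking the infimum over each $\delta_k$ gives (21). ∎

Consider one product, made at rate $\rho$ with utilization $w$ and setup cost $F=2\chi$. The square root in (21) becomes $\sqrt{2\theta F\rho w(1-w)}$. This is the optimal cost in the economic production quantity model of Taft (1918). Thus (21) extends that formula, as an upper bound, to plants with shared units, recycles and full utilization.

## 6. Examples

The lower bounds in the first two examples apply to all schedules, including those that know the whole plan in advance.

### 6.1. The constant for $p=1$ is sharp

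One unit either fills one tank at rate $\rho$ or idles. The plan has constant utilization $w\in(0,1)$, so
$$\Gamma^1=2\rho w(1-w)\eta/\delta .$$

Consider any schedule with property 2 of Theorem 2. Its production runs last at most $\delta/(\rho(1-w))$, and its idle runs last at most $\delta/(\rho w)$. Its total production time is at least $w\eta-\delta/\rho$, and its total idle time is at least $(1-w)\eta-\delta/\rho$.

It therefore has at least $\Gamma^1-1$ runs, and at least $\Gamma^1-2$ changeovers. Letting $\eta\to\infty$ shows that $C_1=1$ cannot be reduced.

### 6.2. The Euclidean norm is needed

Let $d$ be a power of two, and let $H$ be a $d\times d$ Hadamard matrix with columns $H_j$. There are $d$ units. Unit $j$ either idles or runs a task with rate vector $2H_j$. Take utilization $\frac12$ on every unit, and $\delta_k=1$. Then
$$\sum_j\Gamma_j^2=\pi d^{3/2}\eta .$$

For any schedule with property 2, the deviation lies in a translate of $[-\frac12,\frac12]^d$. Write its position relative to the centre as $Hy(t)$. Then $\|y(t)\|_2^2\le\frac14$, and $y_j$ has slope $1$ or $-1$ according to the task on unit $j$.

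A run of length $L$ contributes at least $L^3/12$ to $\int y_j^2\,dt$. If unit $j$ has $R_j$ changeovers, convexity gives
$$\frac\eta4\ge\sum_j\frac{\eta^3}{12(R_j+1)^2}\ge\frac{\eta^3d^3}{12\big(d+\sum_jR_j\big)^2}.$$
Consequently,
$$\sum_jR_j\ge\frac{d^{3/2}\eta}{\sqrt3}-d .$$
For long horizons, the bound of Theorem 2 is thus within a factor $\pi\sqrt3$ of the optimum on these plants, for every such $d$. The Euclidean norm in (5) cannot be replaced by a $p$-norm with $p>2$ and a constant independent of $d$.

The same plant tests Theorem 4. Take $\gamma=-\sum_jH_j$, $\zeta_k=1$, no processing costs, and cost one for each changeover of a unit. The preceding estimate gives $z^{\rm cyc}\ge d^{3/2}/\sqrt3$.

Now let $\mu$ be uniform. For configurations differing only on unit $j$, put $G_{mm'}=2^{-d}H_j$ if that unit is running in $m$, and $G_{mm'}=-2^{-d}H_j$ otherwise. Set all other $G_{mm'}$ to zero. This satisfies (19) and gives $z_\infty\le d$. Hence the order $\sqrt d$ in Theorem 4 cannot be improved.

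### 6.3. Margins and mismatch

Some margin is necessary in Theorem 3. Place a tank of capacity zero between a producer and a consumer with different rates. The relaxation can move material through it, but no binary solution can.

Some restriction is also necessary in Corollary 2, unless $\mathrm P=\mathrm{NP}$. Let dedicated units with integral rates $\rho_j$ fill one tank of capacity one. The tank has an integral demand rate, processing is free, and $\chi=1$.

If a subset of the rates sums to the demand rate, then $z^{\rm cyc}=0$. Otherwise every configuration has $|v_m|\ge1$ and lasts at most one time unit, so $z^{\rm cyc}\ge1$. A polynomial-time estimate within any finite factor for all plants would therefore solve the subset-sum problem.

## 7. Conclusions

For continuous processes with instantaneous changeovers, the changeovers hidden by the LP-relaxation are bounded by the turnover of the plan relative to its storage margins. The constant is independent of the plant and the grid. The period length has to be short enough for the rounding error (14) to fit in the margins, but it need not satisfy any divisibility condition.

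Our bounds control the total number of runs, and individual runs may be short. We have not treated changeover times or minimum run lengths. Whether dimension-free bounds hold for steady plans under these restrictions is left open.
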